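# Inference Theory for Functional Covariance Structure from Many Sparse and a Few Complete Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariance inference from sparsely observed curves rests on smoothing, so its accuracy is limited by the smoothness of the covariance. We show that a few completely observed curves remove this limit. Suppose that $m$ curves are complete and that $n\ge m$ others are observed at $N\ge2$ noisy points each. Under moment conditions and eigenvalue decay of order $k^{-a}$, with no smoothness, we determine the minimax rates for the covariance, its eigenvalues and its eigenfunctions, including logarithmic factors. The two samples together can be polynomially more accurate than either alone. Root-$n$ inference for an eigenvalue needs only about $n^{1/(2a+1)}$ complete curves, and this threshold is sharp. Under geometric decay, $O(\log n)$ complete curves give a nearly parametric rate for the whole covariance. The covariance estimator uses a basis learned from the complete curves. It is unbiased, has no tuning parameter, and yields an honest confidence ball that adapts to the spectrum. We also treat the case in which the few curves are measured densely with noise.

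**Keywords:** covariance function; functional data; minimax rate; mixed sampling design; phase transition.

## 1 Introduction

The covariance operator of a random curve supplies its principal components, and through them many methods for prediction and regression. From $m$ complete curves it is estimated with squared error of order $1/m$, however rough the curves are (Dauxois et al., 1982). From $n$ curves seen at $N$ noisy points each it is estimated by smoothing, and the error depends on a smoothness index $s$.

The second problem is well understood when subjects are sampled at comparable frequencies. Smoothers have squared error $n^{-1}+(nN^2)^{-s/(s+1)}$ for the covariance and $n^{-1}+(nN)^{-2s/(2s+1)}$ for a fixed eigenfunction (Hall et al., 2006; Li and Hsing, 2010; Zhang and Wang, 2016). Yan and Yao (2026) proved that these rates are minimax over approximation classes, and sharpened the diverging-index bounds of Zhou et al. (2025). Cai, Li and Hu (2026) developed simultaneous inference for the covariance and its eigensystem, from sparse to dense sampling.

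The theory of Cai, Li and Hu allows unequal counts, provided that the largest number of pairs per subject is comparable to the average. A given sample therefore belongs to a single regime. The weighting schemes of Zhang and Wang (2018) allow more imbalance, but they still smooth in a way that is fixed in advance. We ask what can be learned when one sample contains both extremes, as when a small random subset of a large cohort is monitored continuously.

It turns out that smoothness is then no longer needed, and the spectrum takes its place. With $m$ complete curves, $n\ge m$ sparse curves and eigenvalue decay of order $k^{-a}$, we obtain the following rates.

| Target | Minimax squared error |
|---|---|
| Eigenvalue | $n^{-1}+m^{-2a-1}$ |
| Eigenfunction | $\rho_\psi^2=n^{-1}+m^{-a}+m^{-1}\{m/(nN)\}^{1-1/a}$ |
| Covariance | $\rho_G^2=\rho_\psi^2+m^{-1}\{m/(nN^2)\}^{1-1/a}\log(enN^2/m)$ |

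For example, take $N=2$, $a=3$ and $m=n^{1/2}$. The sparse curves alone give no consistent estimator of the covariance, and the complete curves alone give $n^{-1/2}$. Together they give $n^{-5/6}\log n$. This is faster than the rate $n^{-2/3}$ of a bivariate smoother that assumes two derivatives. For eigenvalues, $m\gg n^{1/3}$ suffices for root-$n$ confidence intervals with no decay assumption at all.

The complete curves help because their span nearly contains the leading eigenfunctions. The sparse curves then only have to estimate coefficients in that span. The lower bounds show that the directions missed by the span cannot be recovered, however many sparse curves are available.

Several ingredients come from other fields. Learning a basis from complete curves is the idea of gappy principal components (Everson and Sirovich, 1995) and adaptive matrix completion (Krishnamurthy and Singh, 2013). Those methods reconstruct each curve and need more points per curve than basis functions, whereas we need two points. Our bound on the span is a version of the randomized range finder (Halko et al., 2011), proved by the small-ball method of Mendelson (2015). Estimating the remainder without bias follows Meyer et al. (2021). Multilevel Monte Carlo combines many coarse and a few fine samples in a fixed hierarchy of spaces (Harbrecht et al., 2024). Our eigenvalue correction estimates a quadratic functional in the manner of Bickel and Ritov (1988), and Chang and Hu (2026) use a related correction for omitted frequencies.

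Section 2 presents the estimators and the main results, Section 3 describes computation, and Section 4 concludes. The supplement contains the proofs.

## 2 Statistical framework and inference

Let $Z_i=\mu+\xi_i$, $1\le i\le n+m$, be i.i.d. jointly measurable processes on $[0,1]$, with unknown mean $\mu$ and covariance $G$. The last $m$ curves are observed completely. For the others we observe the design points $X_{ij}$ and

$$Y_{ij}=Z_i(X_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{2.1}$$

Throughout, $n\ge m\ge6$ and $N\ge2$. Limits are taken as $m\to\infty$, and $n$ and $N$ may depend on $m$ in any way.

**Notation.** Kernels are identified with integral operators. We write $\|\cdot\|$ for the $L^2$ norm of a function or kernel, and $\|\cdot\|_{op}$ for the operator norm. The eigenpairs of $G$ are $(\lambda_k,\psi_k)$, in decreasing order, and $t(K)=\sum_{k>K}\lambda_k$. Eigenfunctions are compared after aligning signs. Positive constants $c$ and $C$ depend only on the constants in the assumptions.

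Fix $B\ge3$. We use the following conditions.

- **(A1)** Subjects are independent, and the sparse subjects are identically distributed. Given $Z_i$, the pairs $(X_{ij},\varepsilon_{ij})$ are i.i.d. with $X_{ij}$ uniform, $\mathbb E(\varepsilon_{ij}\mid Z_i,X_{ij})=0$ and $\mathbb E(\varepsilon_{ij}^4\mid Z_i,X_{ij})\le B$.
- **(A2)** $\sup_x\mathbb EZ_i(x)^4\le B$, and $\mathbb E\langle\xi_i,u\rangle^4\le B\langle u,Gu\rangle^2$ for all $u\in L^2$.
- **(A3)** For some $a\ge1$, $t(K)\le BK^{1-a}$ for all $K\ge1$.

Assumption (A1) lets the error variance depend on the location and on the curve. The second part of (A2) holds for independent scores with bounded kurtosis. Assumption (A3) is automatic for $a=1$, and for $a>1$ it amounts to $\lambda_k=O(k^{-a})$. Hölder smoothness of order $s$ implies it with $a=s+1$ (Kühn, 1987), but (A3) implies no smoothness.

The upper bounds in Sections 2.1–2.4 use nothing about $[0,1]$, so they hold on any probability space, with no dependence on its dimension. A known design density $f$, bounded away from zero and infinity, is handled by using $Y_{ij}/f(X_{ij})$.

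We call $\rho^2$ the *minimax rate* over a class if two statements hold. Some estimator has squared error $O_p(\rho^2)$ uniformly over the class. For large $m$, every estimator has squared error at least $c\rho^2$, with probability at least $c$, under some law in the class. In lower bounds, $B$ is a sufficiently large constant.

### 2.1 Covariance estimator

Put $r=\lfloor m/6\rfloor$. Take $3r$ disjoint pairs of complete curves and divide each difference by $\sqrt2$. This gives i.i.d. centered curves $W_i$ with covariance $G$, which we split into groups 0, 1 and 2 of size $r$.

Gram–Schmidt orthonormalization of group 0 gives $u_1,\ldots,u_r$, with $u_l=0$ when a curve lies in the span of its predecessors. Let $P_p$ project onto the span of $u_1,\ldots,u_p$, and let $Q_p=I-P_p$, with $Q_0=I$. For $b=1,2$, let $\widehat C_b$ be the average of $W_i\otimes W_i$ over group $b$.

From the sparse subjects, define

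$$A_i(u)=\frac1N\sum_{j}Y_{ij}u(X_{ij}),\qquad T_i(u,v)=\frac1{N(N-1)}\sum_{j\ne j'}Y_{ij}Y_{ij'}u(X_{ij})v(X_{ij'}),$$

$$\widehat S(u,v)=\frac1n\sum_iT_i(u,v)-\frac1{n(n-1)}\sum_{i\ne i'}A_i(u)A_{i'}(v).$$

Both $\langle u_j,\widehat C_2u_l\rangle$ and $\widehat S(u_j,u_l)$ estimate the coefficient $\langle u_j,Gu_l\rangle$. With $\widehat g_l=\langle u_l,\widehat C_1u_l\rangle$, we assess their variances by

$$\widehat V^{\rm c}_{jl}=\frac{\widehat g_j\widehat g_l}m,\qquad \widehat V^{\rm s}_{jl}=\frac{(\widehat g_j+N^{-1})(\widehat g_l+N^{-1})}n .$$

Let $\mathcal S=\{(j,l):j,l\le r,\ \widehat V^{\rm s}_{jl}\le\widehat V^{\rm c}_{jl}\}$. Our estimator replaces the coefficients of $\widehat C_2$ on $\mathcal S$:

$$\widehat G=\widehat C_2+\sum_{(j,l)\in\mathcal S}\bigl\{\widehat S(u_j,u_l)-\langle u_j,\widehat C_2u_l\rangle\bigr\}\,u_j\otimes u_l. \tag{2.2}$$

Its error is assessed by

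$$\widehat\rho^2=\sum_{j,l\le r}\min(\widehat V^{\rm c}_{jl},\widehat V^{\rm s}_{jl})+m^{-1}\operatorname{tr}(\widehat C_1)\operatorname{tr}(Q_r\widehat C_1).$$

The first theorem holds for every spectrum.

**Theorem 2.1.** *Under (A1)–(A2), $\mathbb E\widehat G=G$. There are $c,C>0$, depending only on $B$, such that the following hold for all $\alpha\in(0,1)$.*

1. *$\mathbb P(\|\widehat G-G\|^2\le C\widehat\rho^2/\alpha)\ge1-\alpha-Ce^{-cm}$.*
2. *For each $1\le K\le r$, with probability at least $1-\alpha-e^{-cK}$,*
$$\widehat\rho^2\le\frac C\alpha\left\{\frac{(1+K/N)^2}n+\frac{t(\lfloor cK\rfloor)}m\right\}.$$

Part 1 gives an honest confidence ball without undersmoothing. The next theorem shows that its radius is of optimal order for all $a>1$ at once. Such adaptation is not available over the full range of smoothness classes in nonparametric regression (Li, 1989).

**Theorem 2.2.** *Let $a>1$. Under (A1)–(A3), the minimax rate for $G$ is*

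$$\rho_G^2=\frac1n+\frac1m\Bigl(\frac m{nN}\Bigr)^{1-1/a}+\frac1m\Bigl(\frac m{nN^2}\Bigr)^{1-1/a}\log\frac{enN^2}m+m^{-a}.$$

*It is attained by $\widehat G$, and $\widehat\rho^2=O_p(\rho_G^2)$ uniformly.*

The first three terms come from pairs of products sharing zero, one and two observations. These are the overlap patterns of Cai, Li and Hu (2026). The last term is the cost of the directions that the complete curves miss. The proof shows that this term is unavoidable for every fixed $m$, so the sparse sample alone cannot be consistent.

**Corollary 2.1.** *Suppose that (A1)–(A2) hold.*

1. *If $G$ has bounded rank, then $\|\widehat G-G\|^2=O_p(n^{-1})$, however slowly $m$ grows.*
2. *If $t(K)\le Be^{-bK}$ for some $b>0$, and $m\ge C\log n$ with $C=C(b,B)$ large, then $\|\widehat G-G\|^2=O_p\{n^{-1}(1+N^{-1}\log n)^2\}$.*
3. *Under (A3) with $a>1$, the rate $n^{-1}$ is attainable if and only if $m^a\gtrsim n$ and $mN^{a-1}\gtrsim n$.*

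### 2.2 Eigenvalues

Fix an index $k$, and add a gap condition.

- **(B1)** $\lambda_k-\lambda_{k+1}\ge1/B$, and $\lambda_{k-1}-\lambda_k\ge1/B$ if $k>1$.

Let $q=\min(r,\lfloor n^{2/5}\rfloor)$. Let $(\widetilde\lambda,\widetilde\psi)$ be the $k$th eigenpair of $\sum_{j,l\le q}\widehat S(u_j,u_l)\,u_j\otimes u_l$. Restricting to the learned span lowers the eigenvalue, and we estimate the loss from the remaining complete curves:

$$\widehat\lambda_k=\widetilde\lambda+\widetilde\lambda^{-1}\langle Q_q\widehat C_1\widetilde\psi,\;Q_q\widehat C_2\widetilde\psi\rangle .$$

We set $\widehat\lambda_k=0$ if $\widetilde\lambda\le0$.

For inference, let $\chi_i=T_i(\psi_k,\psi_k)-2\langle\mu,\psi_k\rangle A_i(\psi_k)$ and $\sigma_N^2=\operatorname{Var}(\chi_i)$. Let $\check\psi$ be the $k$th eigenfunction of $\widehat C_1$. Let $\widehat\sigma^2$ be the sample variance of $T_i(\check\psi,\check\psi)-2\bar A(\check\psi)A_i(\check\psi)$, where $\bar A=n^{-1}\sum_iA_i$.

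**Theorem 2.3.** *Suppose that (A1)–(A3) and (B1) hold, with $a\ge1$.*

1. *Uniformly over the class,*
$$\widehat\lambda_k=\widehat S(\psi_k,\psi_k)+O_p(m^{-a-1/2})+o_p(n^{-1/2}).$$
2. *For a fixed law, if $m\gg n^{1/(2a+1)}$ and $\liminf\sigma_N^2>0$, then*
$$\sqrt n(\widehat\lambda_k-\lambda_k)/\widehat\sigma\xrightarrow{d}\mathcal N(0,1).$$
3. *If $m\ge\log(nN)$, the minimax rate for $\lambda_k$ is $n^{-1}+m^{-2a-1}$.*

Above the threshold $n^{1/(2a+1)}$, the estimator is therefore equivalent to an oracle that is told $\psi_k$. As $N\to\infty$, $\sigma_N^2$ tends to the complete-data variance $\operatorname{Var}\{\langle\xi_i,\psi_k\rangle^2\}$.

The lower bound in part 3 uses error variances that depend on the curve, as (A1) permits. We do not claim the same threshold for Gaussian curves with constant error variance, where fourth moments carry additional information.

### 2.3 Eigenfunctions

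Let $\widehat\psi_k$ be the $k$th eigenfunction of $\widehat G$.

**Theorem 2.4.** *Let $a>1$. Under (A1)–(A3) and (B1), the minimax rate for $\psi_k$ is*

$$\rho_\psi^2=\frac1n+\frac1m\Bigl(\frac m{nN}\Bigr)^{1-1/a}+m^{-a},$$

*and $\widehat\psi_k$ attains it.*

One covariance estimate is thus optimal for the surface and for each fixed eigenfunction. For bounded $N$ there is a transition at $m\asymp n^{1/(a+1)}$. Below it the rate is $m^{-a}$, and more sparse curves do not help. Above it the effective sample size is the geometric mean $n^{1-1/a}m^{1/a}$.

### 2.4 Joint inference over eigen-indices

Let $\widehat\Delta=(C\widehat\rho^2/\alpha)^{1/2}$ be the radius in Theorem 2.1. Let $\lambda_k(\widehat G)$ be the $k$th largest eigenvalue of $\widehat G$, and $\widehat\gamma_k$ its distance to the neighboring eigenvalues.

**Corollary 2.2.** *Under (A1)–(A2), with probability at least $1-\alpha-Ce^{-cm}$, the following hold simultaneously for all $k\ge1$: $|\lambda_k(\widehat G)-\lambda_k|\le\widehat\Delta$, and $\|\widehat\psi_k-\psi_k\|\le2\widehat\Delta/\widehat\gamma_k$ whenever $\widehat\gamma_k>4\widehat\Delta$.*

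These regions are conservative. They need no bound on the number of components and no assumption on the true gaps.

### 2.5 Feasible covariance estimator

We now let the few curves be measured with noise, which returns to the setting of Cai, Li and Hu (2026).

- **(F1)** The last $m$ subjects follow (2.1) and (A1) with $M$ observations each, and their conditional error variances are at least $1/B$. The kernel $G$ has Hölder norm of order $s>0$ at most $B$.

Let $\Pi$, with kernel $K_J$, project onto piecewise polynomials of degree less than $\lceil s\rceil$ on $J\le M$ equal intervals. Split the observations of each of these subjects into two halves. Averaging $Y_{ij}K_J(\cdot,X_{ij})$ over each half gives two reconstructions. Their scaled differences within pairs of subjects give $W_i'$ and $W_i''$.

Use the $W_i'$ to compute the basis and the quantities $\widehat g_l$ and $\widehat\rho$. Elsewhere, let $\widehat C_b$ be the group average of $(W_i'\otimes W_i''+W_i''\otimes W_i')/2$. The estimators are otherwise unchanged.

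**Theorem 2.5.** *Suppose that (A1)–(A3) and (F1) hold, together with (B1) for statements about eigenpairs.*

1. *If $a>1$, $M\ge m^{1/(2s)}$ and $J=\lfloor(mM)^{1/(2s+1)}\rfloor$, then uniformly*
$$\|\widehat G-G\|^2=O_p\{\rho_G^2+(mM)^{-2s/(2s+1)}\},\qquad\|\widehat\psi_k-\psi_k\|^2=O_p\{\rho_\psi^2+(mM)^{-2s/(2s+1)}\}.$$
2. *If also $a>2s+1$, $m^{a+1}\ge nN$ and $mM\ge nN$, these rates are minimax for $G$ and $\psi_1$.*
3. *If $n^{1/(4s)}\ll J\le Mm^{1-a}$, parts 1 and 2 of Theorem 2.3 continue to hold.*

Smoothness now enters only through the total number $mM$ of dense measurements. Take $s=2$, $a=6$, $N=2$, $m=n^{1/3}$ and $M=n$. The minimax rate for the leading eigenfunction is then $n^{-8/9}$. The sparse subjects alone give $n^{-4/5}$, and the dense subjects alone give $n^{-1/3}$.

## 3 Implementation

The basis comes from one QR factorization. Once it is evaluated at the sparse design points, all the $\widehat S(u_j,u_l)$ are computed in $O(nNr^2)$ operations, because

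$$N(N-1)T_i(u,v)=N^2A_i(u)A_i(v)-\sum_jY_{ij}^2u(X_{ij})v(X_{ij}).$$

The range of $\widehat G$ has dimension at most $2r$, so its eigensystem is that of a small matrix. Averaging (2.2) over permutations of the complete curves preserves unbiasedness and cannot increase the mean squared error.

## 4 Concluding remarks

When sampling frequencies are comparable, smoothness determines the transition from sparse to dense data. When a few curves are complete, the spectrum determines it, and a vanishing fraction of complete curves changes the rate for the whole sample.

Our results assume a known design distribution, and that the complete curves have the same law as the others. The confidence regions for functions are $L^2$ balls whose constant depends on $B$. Uniform bands with exact coverage, and unknown design densities, remain open.

## Supplement: technical lemmas and proofs

Write $g(u)=\langle u,Gu\rangle$, $g_l=g(u_l)$ and $R_p=\operatorname{tr}(Q_pG)$. Note that $R_0\le\sqrt B$. Complete the nonzero $u_l$, $l\le r$, to an orthonormal basis by vectors $u_l$, $l>r$. By (A2),

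$$\mathbb E\langle W_i,u\rangle^4\le\tfrac12(B+3)g(u)^2\le Bg(u)^2.$$

### S.1 Technical lemmas

**Lemma S.1.** *There is $c=c(B)>0$ such that, for each $1\le p\le r$, with probability at least $1-e^{-cp}$,*

$$\|Q_pGQ_p\|_{op}\le\frac{t(\lfloor cp\rfloor)}{cp},\qquad R_p\le2t(\lfloor cp\rfloor).$$

*Proof.* Let $c_0=9/(32B)$, $c=(c_0/8)^2$ and $K=\lfloor cp\rfloor$. Fix $\tau>t(K)/(cp)$, and put

$$F=\{v:g(v)=1,\ \|v\|^2\le1/\tau\},\qquad\phi(x)=\min(|x|,1).$$

The Paley–Zygmund inequality gives $\mathbb E\phi(\langle W_1,v\rangle)\ge c_0$ for $v\in F$. Let

$$U=\sup_{v\in F}\Bigl\{\mathbb E\phi(\langle W_1,v\rangle)-p^{-1}\sum_{i\le p}\phi(\langle W_i,v\rangle)\Bigr\}.$$

On $F$ we have $\langle v,(G+\tau I)v\rangle\le2$. Also $\operatorname{tr}\{G(G+\tau I)^{-1}\}\le K+t(K)/\tau\le2cp$. Symmetrization, contraction and Cauchy–Schwarz therefore give

$$\mathbb EU\le2\bigl[2\operatorname{tr}\{G(G+\tau I)^{-1}\}/p\bigr]^{1/2}\le4\sqrt c=c_0/2 .$$

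By the bounded differences inequality, $U\le3c_0/4$ with probability at least $1-e^{-pc_0^2/8}$. On that event no $v\in F$ is orthogonal to all of $W_1,\ldots,W_p$. Hence $\|Q_pGQ_p\|_{op}\le\tau$. Letting $\tau$ decrease proves the first bound.

The eigenvalues of $Q_pGQ_p$ are at most those of $G$. Thus $R_p\le K\|Q_pGQ_p\|_{op}+t(K)\le2t(K)$. ∎

Under (A3), apply the lemma to all $p\ge p_0$, and bound the cases $p<p_0$ using $R_0$. Since $g_p\le\|Q_{p-1}GQ_{p-1}\|_{op}$, there is a random $\Lambda\ge1$, uniformly $O_p(1)$, such that

$$g_p\le\Lambda p^{-a},\qquad\|Q_pGQ_p\|_{op}\le\Lambda p^{-a},\qquad R_p\le\Lambda p^{1-a}\qquad(1\le p\le r). \tag{S.1}$$

**Lemma S.2.** *For fixed $u,v\in L^2$, both $\langle u,\widehat C_bv\rangle$ and $\widehat S(u,v)$ have mean $\langle u,Gv\rangle$, and*

$$\operatorname{Var}\langle u,\widehat C_bv\rangle\le\frac{Cg(u)g(v)}m,\qquad\operatorname{Var}\widehat S(u,v)\le\frac Cn\Bigl\{g(u)+\frac{\|u\|^2}N\Bigr\}\Bigl\{g(v)+\frac{\|v\|^2}N\Bigr\}.$$

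*Proof.* The first bound follows from Cauchy–Schwarz and the fourth-moment condition.

Split each sparse subject's observations at random into two halves. Let $A_i'$ and $A_i''$ be the averages of $Y_{ij}u(X_{ij})$ over the first half and of $Y_{ij}v(X_{ij})$ over the second. Then $\widehat S(u,v)$ is the average, over the splits, of the sample covariance of $(A_i',A_i'')$. That sample covariance is a U-statistic with kernel $(A_1'-A_2')(A_1''-A_2'')/2$. Its variance is at most $2/n$ times the second moment of the kernel.

Given $Z_1$ and $Z_2$, the two factors are independent, with means $\langle\xi_1-\xi_2,u\rangle$ and $\langle\xi_1-\xi_2,v\rangle$. This proves unbiasedness. Moreover,

$$\mathbb E\{(A_1'-A_2')^2\mid Z_1,Z_2\}\le\langle\xi_1-\xi_2,u\rangle^2+\frac CN\int(Z_1^2+Z_2^2+1)u^2 .$$

By Minkowski's inequality and (A2), the right side has $L^2(\mathbb P)$ norm at most $C\{g(u)+\|u\|^2/N\}$. The same holds for $v$, and Cauchy–Schwarz finishes the proof. ∎

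**Lemma S.3.** *Let $A$ and $H$ be compact and self-adjoint. Suppose that the $k$th largest eigenvalue $\lambda$ of $A$ is simple, has eigenfunction $\psi$, and is at distance at least $\gamma$ from the rest of the spectrum. If $\|H\|_{op}\le\gamma/4$, the $k$th eigenpair $(\lambda',\psi')$ of $A+H$ satisfies*

$$\|\psi'-\psi\|\le2\|H\psi\|/\gamma,\qquad|\lambda'-\lambda-\langle\psi,H\psi\rangle|\le2\|H\psi\|^2/\gamma.$$

*Proof.* By Weyl's inequality, the rest of the spectrum of $A+H$ is at distance at least $3\gamma/4$ from $\lambda$. Since $(A+H-\lambda)\psi=H\psi$, the angle $\vartheta$ between $\psi$ and $\psi'$ satisfies $\sin\vartheta\le4\|H\psi\|/(3\gamma)\le1/3$. This gives the first bound.

For the second, use $\lambda'-\lambda=\langle\psi',H\psi\rangle/\cos\vartheta$ and $\|\psi'/\cos\vartheta-\psi\|=\tan\vartheta$. ∎

### S.2 Proof of Theorem 2.1

Condition on groups 0 and 1, which fixes the basis and $\mathcal S$. By Lemma S.2, $\widehat G$ is conditionally unbiased. Let $V^{\rm c}_{jl}$ and $V^{\rm s}_{jl}$ be defined with $g_j,g_l$ in place of $\widehat g_j,\widehat g_l$. The conditional mean of $\|\widehat G-G\|^2$ is at most

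$$C\Bigl\{\sum_{(j,l)\in\mathcal S}V^{\rm s}_{jl}+\sum_{j,l\le r,\ (j,l)\notin\mathcal S}V^{\rm c}_{jl}+\frac{R_0R_r}m\Bigr\}. \tag{S.2}$$

For i.i.d. nonnegative $U_i$ with $\mathbb EU_i^2\le B(\mathbb EU_i)^2$, the average of $r$ terms falls below $\mathbb EU_i/2$ with probability at most $e^{-r/(8B)}$ (Maurer, 2003). Given group 0, this applies to $\langle W_i,u_l\rangle^2$. By Minkowski's inequality it also applies to $\|Q_pW_i\|^2$. So the event

$$\mathcal E=\{g_l\le2\widehat g_l\text{ for all }l\le r,\ \ R_p\le2\operatorname{tr}(Q_p\widehat C_1)\text{ for }p=0,r\}$$

has probability at least $1-Ce^{-cm}$. On $\mathcal E$, (S.2) is at most $C\widehat\rho^2$ by the definition of $\mathcal S$. Markov's inequality proves part 1.

Next, the mean of a minimum is at most the minimum of the means. Also $\mathbb E(\widehat g_j\widehat g_l\mid\text{group }0)\le Bg_jg_l$, and likewise for the traces. Hence

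$$\mathbb E(\widehat\rho^2\mid\text{group }0)\le B\Bigl\{\sum_{j,l\le r}\min(V^{\rm c}_{jl},V^{\rm s}_{jl})+\frac{R_0R_r}m\Bigr\}. \tag{S.3}$$

Bound the minimum by $V^{\rm s}_{jl}$ when $j,l\le K$, and by $V^{\rm c}_{jl}$ otherwise. The expression in braces is then at most $(R_0+K/N)^2/n+2R_0R_K/m$. Lemma S.1 and Markov's inequality prove part 2. ∎

Corollary 2.2 follows from part 1, Weyl's inequality, and Lemma S.3 with $A=\widehat G$. Parts 1 and 2 of Corollary 2.1 follow by taking $K$ to be a large constant and a large multiple of $\log n$, respectively. Part 3 follows from the formula in Theorem 2.2.

### S.3 Upper bounds in Theorems 2.2 and 2.4

**Evaluation of the rates.** Put $b_l=l^{-a}$, $z=m/(nN)$ and

$$w_{jl}=\min\{b_jb_l/m,\ (b_j+N^{-1})(b_l+N^{-1})/n\}.$$

Expanding the product and using $m\le n$ gives

$$w_{jl}\asymp\frac{b_jb_l}n+\frac{b_j\min(b_l,z)+b_l\min(b_j,z)+\min(b_jb_l,z/N)}m .$$

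For $0<x\le1$,

$$\sum_l\min(b_l,x)\asymp x^{1-1/a},\qquad\sum_{j,l}\min(b_jb_l,x)\asymp x^{1-1/a}\log(e/x).$$

The second relation holds because the number of pairs with $jl\le T$ is of order $T\log(eT)$. Terms with an index above $m$ contribute $O(m^{-a})$ to $\sum w_{jl}$. Therefore

$$\rho_G^2\asymp m^{-a}+\sum_{j,l\le m}w_{jl},\qquad\rho_\psi^2\asymp m^{-a}+\sum_{2\le l\le m}w_{1l}. \tag{S.4}$$

**Covariance.** By (S.1), the right side of (S.3) is at most $C\Lambda^2\rho_G^2$. Hence $\widehat\rho^2=O_p(\rho_G^2)$, and Theorem 2.1 gives the upper bound.

**Eigenfunctions.** Since $\rho_G^2\lesssim1/m\to0$, Lemma S.3 reduces the problem to bounding $\|(\widehat G-G)\psi_k\|$. Condition on groups 0 and 1, and work on $\mathcal E\cap\{\Lambda\le L\}$ for a fixed $L$. Constants may now depend on $L$.

Let $\Pi_j$ project onto the span of $\{u_l:(j,l)\in\mathcal S\}$, with $\Pi_j=0$ for $j>r$. Then

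$$\langle u_j,(\widehat G-G)\psi_k\rangle=\{\widehat S(u_j,\Pi_j\psi_k)-\langle u_j,G\Pi_j\psi_k\rangle\}+\langle u_j,(\widehat C_2-G)(I-\Pi_j)\psi_k\rangle .$$

The first term vanishes unless $\Pi_j\ne0$, which forces $(\widehat g_j+N^{-1})/n\le\widehat g_j/m$. By Lemma S.2, its variance is at most $C\min\{\widehat g_j/m,(\widehat g_j+N^{-1})/n\}$. As in (S.3), the sum of these minima is $O_p(\rho_\psi^2)$.

For the second term, let $D_j=\operatorname{tr}\{(I-\Pi_j)G\}$. Since $\lambda_k\psi_k\otimes\psi_k\preceq G$, we have $\|(I-\Pi_j)\psi_k\|^2\le D_j/\lambda_k$. It follows that $g\{(I-\Pi_j)\psi_k\}\le D_j^2/\lambda_k$. The variances of the second terms thus sum to at most $Cm^{-1}\sum_jg_jD_j^2$. Indices $j>r$ contribute $O(R_r/m)=O(m^{-a})$. If $n\le16m$, the whole sum is $O(1/n)$, so assume $n>16m$.

Let $j,l\le r$ with $(j,l)\notin\mathcal S$. On $\mathcal E$, the definition of $\mathcal S$ gives

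$$\min(Ng_j,1)\min(Ng_l,1)\le16m/n<1.$$

One factor is below one, and both $g_j$ and $g_l$ are bounded. Hence $g_jg_l\le Cz$. By (S.1), $\sum_{l\le r}g_l\mathbf 1(g_l\le x)\le C\min(1,x)^{1-1/a}$ for all $x>0$. For $j\le r$ this gives

$$D_j\le R_r+C\min(1,z/g_j)^{1-1/a}.$$

Group the indices according to $g_j\le z$, or $2^{i-1}z<g_j\le2^iz$ for $i\ge1$. We obtain

$$\sum_{j\le r}g_jD_j^2\le CR_r+C\sum_{i\ge0}(2^iz)^{1-1/a}2^{-2i(1-1/a)}\le C(m^{1-a}+z^{1-1/a}).$$

Dividing by $m$ and applying Markov's inequality completes the proof. ∎

### S.4 Proof of Theorem 2.3, parts 1 and 2

Write $P=P_q$, $Q=Q_q$ and $\tau=\|QGQ\|_{op}=O_p(q^{-a})$. Then $\|QG\|_{op}^2\le\lambda_1\tau$, so $\|G-PGP\|_{op}=O(\tau^{1/2})$. Let $(\lambda^P,\psi^P)$ be the $k$th eigenpair of $PGP$. With probability tending to one its gap is at least $1/(2B)$, and $\|\psi^P-\psi_k\|=O(\tau^{1/2})$.

**Loss from the projection.** Take the inner product of $G\psi^P=\lambda^P\psi^P+QG\psi^P$ with $\psi_k$, and use $Q\psi_k=QG\psi_k/\lambda_k$. This gives

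$$(\lambda_k-\lambda^P)\langle\psi_k,\psi^P\rangle=\lambda_k^{-1}\langle QG\psi_k,QG\psi^P\rangle. \tag{S.5}$$

Consequently,

$$\lambda_k-\lambda^P=\lambda_k^{-1}\|QG\psi^P\|^2+O(\tau^{3/2}),$$

and $\tau^{3/2}=O_p(q^{-a-1/2})$ because $a\ge1$.

**Error from the sparse sample.** Let $H=\sum_{j,l\le q}\widehat S(u_j,u_l)u_j\otimes u_l-PGP$. Given group 0, Lemma S.2 yields $\mathbb E\|H\|^2\le Cq^2/n\to0$ and $\mathbb E\|H\psi^P\|^2\le Cq/n$. By Lemma S.3,

$$\widetilde\lambda-\lambda^P=\langle\psi^P,H\psi^P\rangle+O_p(n^{-3/5}),\qquad\|\widetilde\psi-\psi^P\|=O_p\{(q/n)^{1/2}\}.$$

Apply Lemma S.2 to the pair $(\psi^P-\psi_k,\psi^P+\psi_k)$. It shows that

$$\langle\psi^P,H\psi^P\rangle=\widehat S(\psi_k,\psi_k)-\lambda_k+o_p(n^{-1/2}).$$

**Error of the correction.** Given group 0 and the sparse data, the functions $Q(\widehat C_b-G)\widetilde\psi$, $b=1,2$, are independent and centered. By Lemma S.2, their covariance operators are dominated by $Cm^{-1}QGQ$. Therefore $\langle Q\widehat C_1\widetilde\psi,Q\widehat C_2\widetilde\psi\rangle$ has conditional mean $\|QG\widetilde\psi\|^2$. Its conditional variance is at most

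$$C\{\tau^2/m+\tau R_q/m^2\}=O_p(q^{-2a-1}).$$

Replacing $\widetilde\psi$ by $\psi^P$ in the mean costs $O_p\{\tau(q/n)^{1/2}\}=o_p(n^{-1/2})$. Replacing the denominator $\widetilde\lambda$ by $\lambda_k$ costs $O_p\{q^{-a}(q^{-a}+n^{-1/2})\}$.

Adding the three steps gives

$$\widehat\lambda_k=\widehat S(\psi_k,\psi_k)+O_p(q^{-a-1/2})+o_p(n^{-1/2}).$$

Since $q^{-a-1/2}\lesssim m^{-a-1/2}+n^{-3/5}$, part 1 follows. With Lemma S.2 it also gives the upper bound in part 3.

**Normal limit.** The Hoeffding decomposition gives

$$\widehat S(\psi_k,\psi_k)-\lambda_k=n^{-1}\sum_i(\chi_i-\mathbb E\chi_i)+O_p(n^{-1}).$$

Along subsequences we may assume that $N$ is constant or tends to infinity. In the second case, the splitting argument of Lemma S.2 shows that $\chi_i\to\langle\xi_i,\psi_k\rangle^2-\langle\mu,\psi_k\rangle^2$ in $L^2$. In both cases $\chi_i^2$ is uniformly integrable. The central limit theorem for $\chi_i$ and the weak law for $\chi_i^2$ therefore hold.

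The same splitting argument gives $\mathbb ET_i(u,v)^2\le C\|u\|^2\|v\|^2$ and $\mathbb EA_i(u)^2\le C\|u\|^2$. The function $\check\psi$ is consistent and independent of the sparse data. Hence $\widehat\sigma^2-\sigma_N^2\to0$ in probability, which proves part 2. ∎

### S.5 Lower bounds in Theorems 2.2–2.4

All curves below are centered and Gaussian. Errors are standard normal except in Step 3.

It suffices to treat $k=1$. For general $k$, rescale the construction to $[0,1/2]$. On $(1/2,1]$, add a fixed independent process of rank $k-1$ with larger, separated eigenvalues. The new data can be simulated from the old. In Steps 1 and 2, $\int\psi_1\ge1/2$, so the sign of an estimator can be fixed by requiring a nonnegative integral.

We use the following form of Assouad's argument. Let $\Theta_0$ contain at least $9/10$ of the sign vectors $\theta$. Suppose that neighbors in $\Theta_0$ index laws at total variation distance at most $1/4$. For nonnegative weights $v_i$ and any estimator $\widehat\theta$, put $\mathcal L=\sum_iv_i\mathbf 1(\widehat\theta_i\ne\theta_i)$.

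In each direction, at least $4/5$ of the edges of the cube lie in $\Theta_0$. So $\mathbb E(\mathcal L\mathbf 1_{\Theta_0})\ge\sum_iv_i/4$ for uniform $\theta$. Since $\mathcal L\le\sum_iv_i$, some $\theta\in\Theta_0$ satisfies

$$\mathbb P_\theta\Bigl(\mathcal L\ge\tfrac18\sum_iv_i\Bigr)\ge\tfrac18. \tag{S.6}$$

**Step 1: the sums in (S.4).** Let $\varphi_1=1$ and $\varphi_l(x)=\sqrt2\cos\{(l-1)\pi x\}$. For a symmetric $m\times m$ sign matrix $\theta$ and a small constant $\epsilon$, set

$$E_{jl}=\epsilon\theta_{jl}\Bigl(\frac{w_{jl}}{b_jb_l}\Bigr)^{1/2},\qquad G_\theta=\sum_{j,l\le m}(b_jb_l)^{1/2}(I+E)_{jl}\,\varphi_j\otimes\varphi_l .$$

The entries of $E$ are bounded by $\epsilon/\sqrt m$. For random signs, $\|E\|_{op}\le C\epsilon$ with probability at least $9/10$ (Vershynin, 2018, Corollary 4.4.8). So for small $\epsilon$ we may take $\Theta_0=\{\|E\|_{op}\le1/2\}$. On $\Theta_0$, the kernel $G_\theta$ lies between $1/2$ and $3/2$ times $\sum_lb_l\varphi_l\otimes\varphi_l$, so (A1)–(A3) hold.

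Suppose that two covariance matrices lie between $\Sigma_0/2$ and $3\Sigma_0/2$, and let $\Delta$ be their difference. The Kullback–Leibler divergence between the centered normal laws is at most $C\|\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}\|_F^2$. Flipping $\theta_{jl}$ thus costs at most $CE_{jl}^2$ for each complete curve.

For a sparse subject, condition on the design. Let $\boldsymbol\varphi_l$ be the vector of values of $\varphi_l$, and take $\Sigma_0=I+\sum_lb_l\boldsymbol\varphi_l\boldsymbol\varphi_l^\top$. Then

$$b_l\boldsymbol\varphi_l^\top\Sigma_0^{-1}\boldsymbol\varphi_l\le\min(1,2Nb_l)\le\frac{4b_l}{b_l+N^{-1}} .$$

The total divergence between neighbors is therefore at most

$$CE_{jl}^2\Bigl\{m+\frac{nb_jb_l}{(b_j+N^{-1})(b_l+N^{-1})}\Bigr\}\le C\epsilon^2 .$$

Pinsker's inequality and (S.6) give the lower bound $c\sum_{j,l\le m}w_{jl}$ for $G$.

For $\psi_1$, retain only the entries $E_{1l}=E_{l1}$ with $l\ge2$. Then $\|E\|_{op}\le\epsilon$ for all signs, and (B1) holds. The eigenvalue equation gives

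$$\langle\psi_1,\varphi_l\rangle=\langle\psi_1,\varphi_1\rangle\,\frac{\epsilon\theta_{1l}\sqrt{w_{1l}}}{\lambda_1-b_l}.$$

This coefficient has sign $\theta_{1l}$ and magnitude of order $\sqrt{w_{1l}}$. So (S.6) gives the lower bound $c\sum_{2\le l\le m}w_{1l}$.

**Step 2: the term $m^{-a}$.** Put $d=2m$ and $\delta=d^{-a}$. Divide $[0,1/2)$ into $D$ equal cells, and let $D\to\infty$ with $m,n,N$ fixed. On each cell, independently, let $h(x)$ be a constant vector drawn uniformly from the sphere of radius $\sqrt d$ in $\mathbb R^d$. Extend $h$ by $h(x+1/2)=-h(x)$. Given $h$, set

$$\xi(x)=\zeta_1+\sqrt\delta\,\langle\zeta,h(x)\rangle,\qquad\zeta\sim\mathcal N(0,I_d).$$

Then $G(x,x)\le4$. Let $e_1$ be the first coordinate vector. The nonzero eigenvalues of $G$ are those of $e_1e_1^\top+\delta\int hh^\top$, and $\int hh^\top\to I_d$ in probability. So the law belongs to the class with probability tending to one. Furthermore,

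$$\int G(\cdot,y)\,dy=1+\sqrt\delta\,h_1,\qquad\Bigl\|\psi_1-\frac{1+\sqrt\delta\,h_1}{\sqrt{1+\delta}}\Bigr\|\to0\quad\text{in probability}.$$

An estimator of $G$ or $\psi_1$ with error $e$ therefore yields an estimator of $h_1$ with error at most $Ce/\sqrt\delta+o_p(1)$.

Condition on all score vectors and design points. Let $P$ project $\mathbb R^d$ onto the span of the $m$ score vectors of the complete curves, and let $Q=I-P$. On each cell such that neither it nor its translate contains a design point, replace $h$ by $Ph-Qh$. Call the result $h'$.

This map preserves the distribution of $h$ and changes no observation. At most $nN$ cells are left unaltered, so $\|h_1-h_1'\|^2\to4Q_{11}$ in probability. Since $d=2m$, the variable $Q_{11}$ is symmetric about $1/2$. Thus $\|h_1-h_1'\|>4/3$ with probability at least $1/2-o(1)$.

Any estimator of $h_1$ consequently has error at least $2/3$ with probability at least $1/4-o(1)$. This gives the lower bound $c\delta\asymp m^{-a}$ for both $G$ and $\psi_1$. With (S.4), Theorems 2.2 and 2.4 are proved.

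**Step 3: eigenvalues.** The term $n^{-1}$ follows by comparing constant Gaussian curves with variances $1$ and $1+\epsilon/\sqrt n$.

For the other term, put $d=Lm$ for a large integer constant $L$. Let $\delta=d^{-a}$ and $D=\lceil(nN)^{2a+4}\rceil$. Let $h$ take independent $\mathcal N(0,I_d)$ values on $D$ equal cells of $[0,1]$.

Set $v_0=1/4$ and $v_1=1/4+\epsilon/\sqrt m$. Under hypothesis $b\in\{0,1\}$, draw $\beta$ uniformly from the sphere $\|\beta\|^2=v_b$ in $\mathbb R^d$, independently of $h$. Given $(h,\beta)$, each subject has independent variables $\eta\sim\mathcal N(0,I_d)$ and $\omega\sim\mathcal N(0,1-v_b)$, and

$$\zeta=\langle\beta,\eta\rangle+\omega,\qquad\xi(x)=\zeta+\sqrt\delta\,\langle\eta,h(x)\rangle .$$

Given these variables, the subject's errors are independent $\mathcal N\{0,(4-\delta\|\eta\|^2)_+\}$.

*The laws belong to the class.* We have $\mathbb P(\chi_d^2>4d)\le e^{-d/2}$ and $\log D\le Cm$. For large $L$, it follows that $\max_x\|h(x)\|^2\le4d$ with probability tending to one. Then $G(x,x)$ is bounded.

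Also, $\int h$ and $\int hh^\top-I_d$ have Frobenius norm $O_p(d/\sqrt D)=o_p(\delta/\sqrt m)$. By Weyl's inequality, the nonzero eigenvalues of $G$ are within $o_p(\delta/\sqrt m)$ of those of

$$\begin{pmatrix}1&\sqrt\delta\,\beta^\top\\ \sqrt\delta\,\beta&\delta I_d\end{pmatrix}.$$

The largest eigenvalue of this matrix is

$$F(v_b)=\frac{1+\delta}2+\Bigl\{\frac{(1-\delta)^2}4+\delta v_b\Bigr\}^{1/2},$$

and the others are at most $\delta$. With probability tending to one, the functions $1,h_1,\ldots,h_d$ are linearly independent, so that the curve determines $\eta$. Thus (A1)–(A3) and (B1) hold with probability tending to one. Finally, $F'\ge\delta/2$ on $[0,1]$, so

$$F(v_1)-F(v_0)\ge c\,m^{-a-1/2}.$$

*The hypotheses are hard to distinguish.* Let $P$ project onto the span of the $m$ vectors $\eta_i$ of the complete curves, and let $Q=I-P$. Let $\mathcal D$ consist of those vectors, the corresponding $\omega_i$, and $P\beta$.

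The first $m$ coordinates of a uniform point on the sphere of radius $\sqrt d$ are within total variation $2(m+3)/(d-m-3)$ of $\mathcal N(0,I_m)$ (Diaconis and Freedman, 1987). The remaining comparisons, for $P\beta$ and for the $\omega_i$, are between $m$-dimensional normal laws with variance ratio $1+O(\epsilon/\sqrt m)$. Hence the two laws of $\mathcal D$ are at distance at most $C/L+C\epsilon$. We choose $L$ and $\epsilon$ to make this at most $1/4$.

It remains to simulate the observations from $\mathcal D$ without knowing $b$. The field $Ph$ has a known conditional law. Together with $\mathcal D$, it determines the complete curves. For a sparse subject, $(\zeta_i,P\eta_i)$ is Gaussian with $\operatorname{Var}(\zeta_i)=1$ and cross-covariance $P\beta$. Its conditional law therefore depends only on $\mathcal D$.

With probability tending to one, all $nN$ design points lie in different cells, and all sparse subjects have $\delta\|\eta_i\|^2\le4$. On that event, condition on the subject variables, the design and $Ph$, and integrate out $Qh$. The $Y_{ij}$ are then independent and normal, with means

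$$\zeta_i+\sqrt\delta\,\langle P\eta_i,Ph(X_{ij})\rangle$$

and variances

$$\delta\|Q\eta_i\|^2+4-\delta\|\eta_i\|^2=4-\delta\|P\eta_i\|^2 .$$

These involve only $(\zeta_i,P\eta_i)$ and $Ph$. So the data can be simulated from $\mathcal D$ up to total variation $o(1)$. Their laws under the two hypotheses are at distance at most $1/4+o(1)$. Le Cam's two-hypothesis argument gives an error of at least $c\,m^{-a-1/2}$ with probability at least $1/4$. This proves part 3 of Theorem 2.3. ∎

### S.6 Proof of Theorem 2.5

Work in the range of $\Pi$. Put $G_J=\Pi G\Pi$, and let $\Gamma$ be the covariance operator of $W_i'$. Polynomial approximation gives $\|G_J-G\|+\|(I-\Pi)G\|\le CJ^{-s}$.

Each reconstruction has conditional mean $\Pi Z_i$. The upper and lower bounds on the error variance therefore give $\Gamma=G_J+\Gamma_e$, with

$$c\,\Pi/M\preceq\Gamma_e\preceq C\,\Pi/M.$$

For $v$ in the range of $\Pi$, we have $\int v^4\le CJ\|v\|^4$. Since $J\le M$, Rosenthal's inequality, applied given the curves, yields

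$$\mathbb E\langle W_i',v\rangle^4\le C\{g(v)^2+\|v\|^4/M^2+J\|v\|^4/M^3\}\le C\langle v,\Gamma v\rangle^2 .$$

So Lemma S.1 and the bound on $\mathbb P(\mathcal E)$ hold with $\Gamma$ in place of $G$. The proof of Lemma S.2 shows that $\widehat C_b$ and $\widehat S$ are unbiased for $G_J$. It also gives the stated variance bounds with $\langle u,\Gamma u\rangle$ in place of $g(u)$.

These facts, together with $G_J\preceq\Gamma$ and $\operatorname{tr}\Gamma\le C$, are all that Sections S.2–S.4 use about the two samples. We may thus repeat those arguments with target $G_J$, defining $g_l$, $R_p$, $D_j$ and $\tau$ from $\Gamma$. The eigenvalues of $\Gamma$ beyond the $K$th sum to at most $t(K)+CJ/M$.

*Part 1.* Bound (S.1) now holds for

$$p\le r'=\min\{r,\lfloor(M/J)^{1/(a-1)}\rfloor\}.$$

Treat indices above $r'$ as those above $r$ were treated. That is, bound each minimum involving such an index by its complete-curve entry, and bound their contribution to $D_j$ by $R_{r'}$. This replaces $R_r/m$ by

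$$R_{r'}/m=O_p\{m^{-a}+J/(mM)\}.$$

Passing from $G_J$ to $G$ adds $CJ^{-2s}$ to both squared errors, by Lemma S.3 in the case of eigenfunctions. The stated $J$ balances the two new terms.

*Part 2.* The map $x\mapsto\{\sqrt{b_l}\,\varphi_l(x)\}_l\in\ell^2$ has Hölder norm of order $s$ at most $C(\sum_ll^{2s-a})^{1/2}$. This is finite when $a>2s+1$. So the kernels of Step 1 satisfy (F1), and that lower bound applies because noisy curves can be simulated from complete ones. When $m^{a+1}\ge nN$, we have $z\ge m^{-a}$, so the sums in (S.4) are at least $c\,m^{-a}$. This gives the lower bounds $c\rho_G^2$ and $c\rho_\psi^2$.

For the last term, let $\xi=\zeta f_\theta$, with $\zeta$ standard normal and $f_\theta=1+\epsilon\sum_{l\le J}\theta_l\phi_l$. The $\phi_l$ are smooth bumps with disjoint supports, zero integral, width $J^{-1}$ and height $J^{-s}$. Reveal the scores. The divergence between neighbors is then at most

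$$C\epsilon^2(nN+mM)J^{-2s-1}\le C\epsilon^2.$$

Here $\int G(\cdot,y)\,dy=f_\theta$ and $\psi_1=f_\theta/\|f_\theta\|$, and $\|f_\theta\|$ does not depend on $\theta$. So (S.6) gives the lower bound $cJ^{-2s}$ for both targets.

*Part 3.* Now $J/M\le m^{1-a}$, so (S.1) holds for all $p\le r$ and Section S.4 applies to $G_J$. Identity (S.5), with $P=\Pi$, gives

$$|\lambda_k(G_J)-\lambda_k|\le CJ^{-2s}=o(n^{-1/2}).$$

The functions $\psi^P$ and $\check\psi$ still converge to $\psi_k$, so the expansion and the normal limit are unchanged. ∎
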